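# Disclosure of Records by Corrected Gradients with Missing Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study what a worker discloses when it reports gradients of a least-squares loss corrected for missing covariates. With complete data, the reports are invariant to rotations of the sample and identify no record. Missing entries remove this protection. Consider $n$ records with $p$ covariates, each observed with probability $q$, and let $\alpha_c$ equal $2(1-q)$ for $q\ge1/2$ and $1/(2q)$ otherwise. When $n/p$ is below $\alpha_c$, asymptotically $p-\sqrt{p^2-2qnp}$ communication rounds are necessary and sufficient to determine every covariate record up to sign. Above $\alpha_c$, no number of rounds determines more than a vanishing fraction. For independent Gaussian covariates in very high dimension, $O(\log\log n)$ rounds already give an accurate copy of one record.

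## 1. Introduction

Hospitals and other data holders often take part in a joint regression analysis on the condition that individual records stay on site. A master then broadcasts coefficient vectors, and each worker answers with a gradient. Wu, Liang and Shi (2026) develop such a protocol for sparse regression with missing covariates and Byzantine workers. Missing entries are stored as zeros, local moments are corrected as in Loh and Wainwright (2012), and reports are combined by a trimmed mean. Trimming gives the master access to each worker's separate report.

Their master is trusted. We ask whether a master that wanted the raw records could obtain them from these reports, and how many rounds this would take. For complete data it could not: multiplying the design and response by an orthogonal matrix mixes the records and changes no report. With missing covariates, such a rotation also fills in the zeros. The true design may therefore be the only sufficiently sparse matrix that explains the reports.

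We determine when this happens, for every fixed observation probability and every data distribution with a density. Both the local sample size and the number of rounds have sharp thresholds. Broadcasts with one nonzero coordinate attain the round threshold, and the master needs no knowledge of which entries are missing. The main difficulty is that one random mask constrains both the design and its admissible perturbations. We separate these roles on small blocks and then pass from local to global uniqueness.

Section 2 reviews earlier work and fixes the model. Section 3 states the thresholds, Section 4 treats the extraction of a single record, and Section 5 discusses consequences and limitations. All proofs appear in the Supplementary Material.

## 2. Related Work and Preliminaries

### 2.1 Related Work

Kariyappa et al. (2023) invert neural-network gradients by independent component analysis, and Diana et al. (2026) give an attack whose reconstructions can be verified. Closest to our mechanism, Dimitrov et al. (2024) recover batches exactly from the zeros created by ReLU activations. In a linear model there are no activations, and the zeros come from the data.

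Recovering a sparse matrix $Z$ from $Z^\top Z$ is a form of orthogonal dictionary learning. For invertible dictionaries, Spielman, Wang and Wright (2012) prove uniqueness from order $n\log n$ sufficiently sparse columns, and Cohen and Gillis (2019) give deterministic conditions. These results do not locate the threshold at constant density. For general dictionaries, Krzakala, Mézard and Zdeborová (2013) and Sakata and Kabashima (2013) predict by the replica method that it is given by a parameter count. We prove the corresponding statement for Gram matrices, including partially observed ones.

Our proof borrows the use of symmetry and sharp thresholds for erasure codes from Kudekar et al. (2017) and Kumar, Calderbank and Pfister (2016). Lemma S4 is related to the capacity theorem of Pfister, Sprumont and Zémor (2026) for tensor products of random codes, where the code is independent of the erasures. Lemma S1 follows the idea of Tanigawa (2015) that rigidity after any vertex deletion implies global rigidity.

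### 2.2 Model and Reports

An honest worker holds $n$ IID pairs $(X_i,Y_i)$ with a Lebesgue density on $\mathbb R^{p+1}$. The mask $M\in\{0,1\}^{n\times p}$ is independent of the data and has independent Bernoulli$(q)$ entries, with known, fixed $q\in(0,1)$. Let $Z=M\odot X$ have rows $z_1,\dots,z_n$, and put $G=Z^\top Z$. The report at a broadcast $u$ is

$$
g(u)=\Gamma u-\gamma,\qquad \Gamma=\frac{G-(1-q)\operatorname{diag}(G)}{nq^2},\qquad \gamma=\frac{Z^\top Y}{nq}.
$$

Throughout,

$$
n\to\infty,\qquad n/p\to\alpha\in[0,\infty),\qquad \log p=o(n).
$$

A *strategy* chooses each broadcast as a Borel function of earlier reports and independent randomness, and finally lists $n$ vectors. Record $i$ is *recovered* if $z_i$ or $-z_i$ is listed. The sign ambiguity is unavoidable, since negating $(z_i,Y_i)$ changes no report.

### 2.3 Parameter Count

The design contains about $qnp$ observed values. Because $G$ is symmetric, $T\le\min(n,p)$ rounds supply about $Tp-T^2/2$ equations. Define

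$$
\alpha_c=\begin{cases}2(1-q),&q\ge1/2,\\ 1/(2q),&q\le1/2,\end{cases}
\qquad
\tau_c=\frac{2q}{1+\sqrt{1-2q\alpha}}\quad(\alpha<\alpha_c).
$$

The equation $\tau-\alpha\tau^2/2=q$ has a root below $\min(1,1/\alpha)$ exactly when $\alpha<\alpha_c$, and that root is $\tau_c$. Note that $\tau_cn\sim p-\sqrt{p^2-2qnp}$.

## 3. Reconstruction and Theory

### 3.1 Sparsest Factorization

Let $T\le p$ and $Q=\{1,\dots,T-1\}$. The master broadcasts $0$ and the coordinate vectors $e_c$, $c\in Q$. The differences $g(e_c)-g(0)$ determine $\Phi(Z)=Z_Q^\top Z$, where $Z_Q$ contains the columns in $Q$. The master then takes

$$
\widehat Z\in\arg\min\{\|Z'\|_0:\ Z'\in\mathbb R^{n\times p},\ \Phi(Z')=\Phi(Z)\},\tag{3.1}
$$

where $\|\cdot\|_0$ counts nonzero entries.

### 3.2 Round Threshold

**Theorem 1 (Exact disclosure).** *Suppose $\alpha<\alpha_c$ and $T/n\to\tau$.*

*(i) If $\tau>\tau_c$, then with probability tending to one, every solution of (3.1) equals $Z$ up to the order and signs of its rows. If also $\alpha<1$, the reports determine $Y$ with the same order and signs.*

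*(ii) If $\tau<\tau_c$, then for every strategy, with probability tending to one, the fraction of recovered records is at most $(\tau-\alpha\tau^2/2)/q+o(1)$. This limit is less than one.*

Thus neither adaptivity nor dense broadcasts lower the threshold. When $p/n\to\infty$, any fixed positive missing rate permits disclosure, after about $qn$ rounds. For the largest configuration of Wu, Liang and Shi (2026), $n=1024$ and $p=10000$, the formula gives about $745$ rounds at $q=0.7$. Their fits use eight.

### 3.3 Large Local Samples

**Theorem 2 (No exact disclosure).** *If $\alpha>\alpha_c$, then for every strategy and any number of rounds, the expected fraction of recovered records tends to zero.*

The corrected moments therefore pass from determining all records to determining almost none at $n/p=\alpha_c$. Observing $OZ$ for an independent Haar orthogonal matrix $O$ is equivalent to observing $G$. Hence $p=n/\alpha_c$ is also the sharp sample size for recovering the coefficients in noiseless orthogonal dictionary learning, at every density $q$.

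## 4. Adaptive Broadcasts

Theorem 1(ii) concerns exact values. An approximate copy of one record can be obtained much sooner, because the master can make the worker carry out the cubic fixed-point iteration of Hyvärinen and Oja (1997).

Fix $\epsilon>0$, and set $d=\lceil n^{3+\epsilon/2}\rceil$ and $t_*=\lceil4\log_2\log n\rceil$. Choose disjoint sets $J_1,\dots,J_{t_*}\subset\{2,\dots,p\}$ of size $d$. Broadcast $0$ and then $u_0=e_1$. Writing $v_t=nq^2\{g(u_t)-g(0)\}$, continue with

$$
u_{t+1,l}=\frac{v_{t,l}^3-3\omega_tv_{t,l}}{d}\,\mathbf 1\{l\in J_{t+1}\},
\qquad \omega_t=\frac1d\sum_{l\in J_{t+1}}v_{t,l}^2.\tag{4.1}
$$

Return $\widehat z=\sqrt{qp}\,v_{t_*}/\|v_{t_*}\|_2$. This takes $t_*+2$ rounds and $O(p)$ operations per round at the master.

**Theorem 3 (One record).** *Suppose $X_i\sim N(0,I_p)$ and $p\ge n^{3+\epsilon}$. With probability tending to one, for a constant $C$ depending on $q$ and $\epsilon$,*

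$$
\min_{i,\pm}\|\widehat z\pm z_i\|_\infty\le C\sqrt{(\log p)/n}.
$$

The iteration is driven by the fourth cumulant $3q(1-q)$ of a zero-filled entry, and missingness is essential. At $q=1$ with centered jointly Gaussian data, rotational invariance makes the direction of $X\widehat z$ uniform for every strategy. The cosine between $\widehat z$ and every record is then $O_P(\sqrt{(\log n)/n})$.

## 5. Discussion

Storing missing values as zeros can turn a moment summary into an invertible encoding of the sample. One response is to let the master see only sums of reports within groups of equally sized workers. Theorems 1 and 2 then apply with $n$ equal to the group's sample size. Trimming $b$ reports from each tail needs more than $2b$ groups, so keeping every group above the threshold requires, to leading order, more than $2b\alpha_cp$ records.

Theorem 1(i) assumes exact arithmetic, and we give neither a polynomial-time method for (3.1) nor a stability bound. Theorem 2 does not exclude approximate reconstruction. Our broadcasts are chosen by the master; we do not show that the iterates of Wu, Liang and Shi's algorithm disclose records. The optimal fraction in Theorem 1(ii), and the optimal dimension and round count in Theorem 3, remain open.

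# Supplementary Material

## S1. Guide and Notation

Section S2.1 reduces Theorem 1(i) to a linear problem, which Sections S2.2–S2.5 solve. Sections S2.6–S2.8 prove the three theorems.

Identify $M$ with its support. Let $M_i$ be the support of row $i$, $S_l$ that of column $l$, and $\mathbb R^M$ the space of matrices supported in $M$. Write $Z_l$ for column $l$. The subscript $-l$ deletes column $l$, also from $Q$. Positive constants $\kappa,C$ may change between occurrences.

An array is *generic* if its free entries are algebraically independent over $\mathbb Q$. Given $M$, the design is almost surely generic. Call $M$ *rigid* if

$$
W\in\mathbb R^M,\qquad Z_Q^\top W+W_Q^\top Z=0\tag{S1.1}
$$

forces $W=0$ for some $Z\in\mathbb R^M$. A nonzero minor shows that it then does so for every generic $Z$. Rigidity is preserved by deleting rows. If every $M_{-l}$ is rigid, so is $M$.

We use two standard facts.

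**(F1)** An $m\times m$ Bernoulli$(\pi)$ pattern with $\pi m/\log m\to\infty$ contains a perfect matching except with probability $e^{-\kappa\pi m}$. Indeed, Hall's theorem bounds the failure probability by $2\sum_{j\ge1}(m^2e^{-\pi m/2})^j$. A generic matrix on a pattern with a perfect matching is nonsingular.

**(F2)** Let $H(y)$ be the probability of an increasing event under independent Bernoulli$(y)$ coordinates, and let $I_f$ be the probability that coordinate $f$ is pivotal. Russo's formula states that $H'=\sum_fI_f$. Talagrand (1994, Theorem 1.1) gives $H(1-H)\le C\sum_fI_f/\log(e/I_f)$, uniformly on compact subintervals of $(0,1)$.

## S2. Proofs of Main Results

### S2.1 Global Uniqueness

**Lemma S1 (Column deletion).** *Suppose every $M_{-l}$ is rigid, every $|M_i|\ge3$, and the sets $M_i\cap Q$ are distinct. Let $Z\in\mathbb R^M$ be generic. If $Z'\in\mathbb R^{n\times p}$ satisfies $\Phi(Z')=\Phi(Z)$ and $\|Z'\|_0\le|M|$, then $Z'$ is a signed row permutation of $Z$.*

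*Proof.* Let $M'$ be the support of $Z'$. By rigidity and the Jacobian criterion, the entries of $\Phi(Z_{-l})=\Phi(Z'_{-l})$ generate a field of transcendence degree $|M_{-l}|$. Hence $|M_{-l}|\le|M'_{-l}|$. Summing over $l$ and using $|M'|\le|M|$ shows that all these inequalities are equalities.

Thus $\mathbb Q(Z_{-l})$ and $\mathbb Q(Z'_{-l})$ have the same algebraic closure $\mathbb K_l$ in $\mathbb C$. It follows that $\mathbb Q(Z)$ and $\mathbb Q(Z')$ have the same algebraic closure $\mathbb K$. The nonzero entries of either matrix form a transcendence basis of $\mathbb K$, so partial derivatives with respect to either basis are defined on $\mathbb K$.

An element is algebraic over part of a basis exactly when its derivatives with respect to the remaining elements vanish. Consequently, $\mathbb L_c=\bigcap_{l\ne c}\mathbb K_l$ is the algebraic closure of both $\mathbb Q(Z_c)$ and $\mathbb Q(Z'_c)$.

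Fix a nonzero row $j$ of $Z'$. Its support meets $Q$, since otherwise erasing it would give a solution with fewer than $|M|$ nonzero entries, which we have excluded. Take $c\in M'_j\cap Q$ and put $w=\partial Z_c/\partial Z'_{jc}$. This derivation kills $\mathbb K_c$ and preserves $\mathbb L_c$, so $w\in\mathbb L_c^n$. Applying it to $Z_c^\top Z_l=Z_c'^\top Z'_l$ gives

$$
w^\top Z_l=Z'_{jl}\qquad\text{for every }l,\text{ including }l=c.
$$

Differentiating with respect to $Z_{il}$ now yields

$$
w_i=\partial Z'_{jl}/\partial Z_{il}\qquad(l\in M_i\setminus\{c\}).\tag{S2.1}
$$

Since $|M_i|\ge3$, the vector $w$ does not depend on the choice of $c$.

Suppose $w_i\ne0$. The definition of $w$ gives $M'_j\cap Q\subseteq M_i$, while (S2.1) gives $M_i\subseteq M'_j$. Hence $M_i\cap Q=M'_j\cap Q$, which holds for at most one $i$. Row $j$ of $Z'$ is therefore a multiple of some $z_i$.

Let $d_i$ be the sum of the squared multipliers attached to $z_i$. The identity $\Phi(Z')=\Phi(Z)$ says that $W=\operatorname{diag}(d_i-1)Z$ solves (S1.1), so every $d_i=1$. As $Z'$ has $n$ rows, each $z_i$ occurs once, with multiplier $\pm1$. ∎

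### S2.2 Symmetric Families

For vectors $(v_e)_{e\in E}$ and $F\subseteq E$, write $\operatorname{rk}F$ for the rank and $\nu(F)=|F|-\operatorname{rk}F$. Let $F^y$ retain each element of $F$ independently with probability $y$.

**Lemma S2 (Small nullity).** *Fix $0<x<\rho<1$. Consider a sequence of families, each with a rank-preserving permutation group having two orbits $E_1,E_2$. Suppose the stabilizer of each $e$ has only orbits of size at least $L$ on $E\setminus\{e\}$, where $L\to\infty$. If $\operatorname{rk}F\ge\rho|F|$ for $F=E_1,E_2,E$, then $\mathbb E\,\nu(E^x)=o(|E|)$.*

*Proof.* For one of these sets $F$ and $e\in F$, let $H(y)$ be the probability that $F^y\setminus\{e\}$ spans $v_e$. By symmetry there are four such functions.

Bessel's inequality gives $y(1-y)\sum_fI_f^2\le1$. Each value $I_f$ occurs at least $L$ times, so $I_f\le CL^{-1/2}$ on $[x,(x+\rho)/2]$. By (F2), $H(1-H)\le CH'/\log L$ there. Integrating, we find a common $y$ in this interval at which each of the four functions is within $o(1)$ of $0$ or $1$.

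For a given $F$, the functions cannot all be near one, since that would give $\operatorname{rk}F\le(y+o(1))|F|$. Thus $H(y)=o(1)$ for $F=E$ and one orbit, say $E_1$, and also for $F=E_2$.

Now $\nu(E^y)-\nu(E_2^y)$ is at most the number of elements of $E_1^y$ spanned by the rest of $E^y$. Likewise, $\nu(E_2^y)$ is at most the number of elements of $E_2^y$ spanned by the rest of $E_2^y$. Both counts have mean $o(|E|)$, and nullity is monotone. ∎

### S2.3 Sparse Relations

**Lemma S3 (No short relations).** *Let $0<\epsilon<1$, $s\le m\le Ks$ and $\eta=\min\{\epsilon,1/(40K)\}$. Suppose $D\subseteq[m]^2$ has at most $\eta^2s^2$ elements, and at most $(1-\epsilon)s$ in each row and column. For generic $f_1,\dots,f_m,f'_1,\dots,f'_m\in\mathbb R^s$, the tensors $f_u\otimes f'_v$, $(u,v)\in D$, are linearly independent.*

*Proof.* It suffices to find one configuration with this property. Choose sets $I,J$ of size $\lfloor\eta s\rfloor$ containing, respectively, all rows and all columns with more than $\eta s$ elements. Take the $f_u$, $u\in I$, to be distinct coordinate vectors, do the same for the $f'_v$, $v\in J$, and take the others generic.

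Suppose $\sum_D\Xi_{uv}f_u\otimes f'_v=0$. Quotient the two factors by the chosen coordinate vectors. This leaves $F^\top\Xi_0F'=0$, where $\Xi_0=\Xi_{I^c,J^c}$ and $F,F'$ are generic with $d=s-|I|\ge s/2$ columns.

A matrix of rank $r\ge1$ is determined by the $r$ rows and columns through a nonsingular minor. The possible $\Xi_0$ of rank $r$ therefore form a set of dimension at most $2r\eta s$. For fixed $\Xi_0$, requiring $\operatorname{rank}(\Xi_0F')=j$ and $F^\top\Xi_0F'=0$ has codimension

$$
(r-j)(d-j)+jd\ \ge\ \frac{d\min(r,d)}4\ \ge\ \frac{rs}{16K}\ >\ 2r\eta s.
$$

The first inequality follows by comparing $j$ with $\min(r,d)/2$, and the second uses $r\le Ks$. Generic $F,F'$ thus admit only $\Xi_0=0$.

Next quotient the second factor alone. Since the $f_u$, $u\in I$, are independent, each row in $I$ gives a relation among at most $(1-\epsilon)s\le d$ generic vectors in $\mathbb R^d$. Hence $\Xi$ vanishes outside the columns $J$. Each column in $J$ then gives a relation among at most $s$ of the $f_u$, so it vanishes too. ∎

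### S2.4 Two Blocks

Fix positive constants satisfying

$$
\sigma<\min(1,\beta),\qquad q<x<\rho<\sigma-\frac{\sigma^2}{2\beta}.\tag{S2.2}
$$

In particular $x<\sigma$ and $x<\beta/2$. For an integer $h$, put $k=\lfloor\beta h\rfloor$ and $s=\lfloor\sigma h\rfloor$.

**Lemma S4 (Independent masks).** *Let $A,B\in\mathbb R^{h\times k}$ be jointly generic, and let $N,N'$ be independent $h\times k$ Bernoulli$(q)$ masks. For large $h$, with probability at least $1-e^{-\kappa h}$, the only $U\in\mathbb R^N$ and $V\in\mathbb R^{N'}$ satisfying*

$$
(A^\top U+V^\top B)_{cl}=0\qquad\text{whenever }\min(c,l)\le s
$$

*are zero.*

*Proof.* Let $a_i,b_i$ denote the rows of $A,B$. The unknowns multiply the $2hk$ tensors $a_i\otimes e_l$ and $e_l\otimes b_i$, restricted to the displayed entries. Call this family $E$. We must show that $E^q$ is independent.

*Small nullity.* Ranks are preserved by permuting the rows of $A$ or $B$, permuting the coordinates of either factor while preserving $[s]$, and exchanging the factors. The orbits are $E_1=\{l\le s\}$ and $E_2=\{l>s\}$. Stabilizer orbits have size at least $\min(s,k-s)-1$.

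Since $h\ge s$, we have $\operatorname{rk}E_2=2s(k-s)$ and $\operatorname{rk}E=2sk-s^2$. Let $\mathcal A,\mathcal B$ be the spans of the first $s$ rows of $A,B$. The span of $E_1$ contains $\mathcal A\otimes\mathbb R^s+\mathbb R^s\otimes\mathcal B$, whose dimension is

$$
2s^2-(2s-k)_+^2\ge2s^2-s^3/k,
$$

because $(2s-k)_+\le s^2/k\le s$. All three ratios of rank to size are therefore at least $(2sk-s^2)/(2hk)$, which exceeds $\rho$ for large $h$.

By Lemma S2 and the bounded-differences inequality, for each fixed $\delta>0$ we have $\nu(E^x)\le\delta h^2$ except with probability $e^{-\kappa h^2}$.

*Long circuits.* A circuit is a minimal dependent set. In a family of nullity $\nu$, the relation on a circuit is determined up to scale by $\nu-1$ of its vanishing coordinates. Hence $E^x$ has at most $\exp\{C\delta\log(1/\delta)h^2\}$ circuits.

Obtain $E^q$ by thinning $E^x$. A circuit with more than $\eta^2s^2$ elements survives with probability at most $(q/x)^{\eta^2s^2}$. For any fixed $\eta>0$, a sufficiently small $\delta$ shows that none survives, except with probability $e^{-\kappa h^2}$.

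*Short circuits.* Except with probability $e^{-\kappa h}$, each column of $N,N'$, and each row restricted to $[s]$, has at most $xh$ ones. Here $xh\le(1-\epsilon)s$ for a fixed $\epsilon>0$.

Restrict a relation with at most $\eta^2s^2$ terms to the leading $s\times s$ entries. Its two factors use the families $\{a_i|_{[s]}\}\cup\{e_l\}_{l\le s}$ and $\{b_i|_{[s]}\}\cup\{e_l\}_{l\le s}$, which are generic up to a change of basis. Taking $\eta$ from Lemma S3 shows that the first $s$ columns of $U,V$ vanish. Each later column then gives a relation among at most $s$ generic vectors in $\mathbb R^s$, and so it also vanishes. ∎

### S2.5 Random Masks

**Proposition S1 (Rigidity).** *If $\alpha<\alpha_c$ and $\liminf|Q|/n>\tau_c$, then with probability tending to one every $M_{-l}$ is rigid.*

*Proof.* Choose $\sigma$ slightly above $\tau_c$, and choose $\beta<1/\alpha$ large enough for (S2.2). Take $h=\lfloor(\log n)^{1/3}\rfloor$ and $m=\lceil n/h\rceil$. After adding fewer than $h$ independent mask rows, divide the rows into groups $I_1,\dots,I_m$ of size $h$.

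Choose disjoint column groups $J_1,\dots,J_m$ of size $k$, each with its first $s$ columns in $Q$. Reserve a further set $R\subset Q$ of $\lfloor\epsilon n\rfloor$ columns, which is possible for small fixed $\epsilon$. Call all these columns the *core*.

We construct one design for which (S1.1) on the core has only the zero solution. In Steps 1 and 2, every exceptional event has probability at most $e^{-\kappa\log^2n}$. Note that $q^{hk}=n^{-o(1)}$, while $q^{hk}$ and $e^{-\kappa h}$ are smaller than every power of $1/\log n$.

*Step 1: diagonal blocks.* By (F1), the fully observed blocks $I_a\times J_b$ contain a perfect matching. Each block row and block column contains at most $2mq^{hk}$ of them. Condition on which blocks are fully observed, and relabel so that the matching is diagonal.

Let $B_b$ be the union of $I_b$ and those $I_a$ for which the masks on $I_a\times J_b$ and $I_b\times J_a$ fail the conclusion of Lemma S4. The blocks that are not fully observed remain independent, and conditioning at most doubles their probabilities. Chernoff's bound therefore gives $|B_b|\le n/\log^3n$ for every $b$.

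Take $Z$ generic on the diagonal blocks and zero on the other blocks. Write $a_j=Z_{j,J_b}$ for $j\in I_b$. For $a\ne b$, the equations (S1.1) between $J_a$ and $J_b$ are exactly those of Lemma S4. Hence

$$
W_{i,J_b}=0\qquad(i\notin B_b).\tag{S2.3}
$$

*Step 2: reserved columns.* For $c\in R$, form $P_c$ by retaining each element of $S_c$ independently with probability $\pi=(\log^2n)/n$. Set $Z_c$ equal to the indicator of $P_c$. Let $O_c$ be the union of the groups $I_b$ with $|I_b\cap S_c|>k/2$.

Since $q<\beta/2$, a given group belongs to $O_c$ with probability at most $e^{-\kappa h}$, even after conditioning on two entries. We may thus assume $|P_c|\le2\log^2n$ and $|O_c|\le n/\log^3n$. We claim:

- **(a)** For every $b$, $i\in B_b$ and $j\in I_b\setminus\{i\}$, some $c\in R$ satisfies $P_c\cap B_b=\{i\}$, $j\notin S_c$ and $I_b\cap O_c=\varnothing$.
- **(b)** For every $c\in R$ and $j\in O_c$, some $c'\in R\setminus\{c\}$ satisfies $P_{c'}\cap O_c=\{j\}$ and $P_c\cap O_{c'}=\varnothing$.

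For (a), condition on the unreserved columns. The event $\{i\in P_c,\ j\notin S_c\}$ has probability $q(1-q)\pi$. Given this event, the other requirements fail with probability at most $\pi|B_b|+e^{-\kappa h}=o(1)$.

For (b), condition on $S_c$ and $P_c$ satisfying the size bounds. The event $\{j\in P_{c'}\}$ has probability $q\pi$. Given this event, the other requirements fail with probability at most $\pi|O_c|+|P_c|e^{-\kappa h}=o(1)$.

Reserved columns are independent, so each case fails with probability at most $e^{-\kappa\pi|R|}$. A union bound proves both claims.

*Step 3: elimination.* The equations between $c\in R$ and $J_b$ read

$$
\sum_{i\in P_c}W_{i,J_b}+\sum_{j\in I_b\cap S_c}W_{jc}\,a_j=0.\tag{S2.4}
$$

Fix $i\in B_b$. By (S2.3), each column supplied by (a) expresses $W_{i,J_b}$ through at most $k/2$ of the vectors $a_j$, $j\in I_b$. Any $k$ or fewer of these are independent, so all the expressions coincide. By (a), the common expression omits every $j\ne i$.

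Thus $W$ vanishes on all off-diagonal blocks, and $W_{i,J_b}=d_ia_i$ for $i\in I_b$. The equations within $J_b$ give $\sum_{i\in I_b}d_i\,a_i|_{[s]}\otimes a_i|_{[s]}=0$. Since $h\le s(s+1)/2$, these generic symmetric tensors are independent, and every $d_i=0$.

Equation (S2.4) now shows that $W_c$ is supported in $O_c$. The equation between two reserved columns is

$$
\sum_{i\in P_{c'}}W_{ic}+\sum_{i\in P_c}W_{ic'}=0.
$$

With $c'$ from (b), it reduces to $W_{jc}=0$. The core is therefore rigid, and remains so when the added rows are removed.

*Step 4: other columns.* Now let $Z\in\mathbb R^M$ be generic. A solution of (S1.1) vanishes on the core. Any other column $W_l$ is then orthogonal to the queried core columns of $Z$, of which there are at least $(\sigma-o(1))n$. Except with probability $e^{-\kappa n}$, we have $|S_l|\le xn$, and by (F1) the restrictions of those columns span $\mathbb R^{S_l}$. Hence $W_l=0$.

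The same event proves rigidity after deleting any column outside the core. For each of the $O(n)$ core columns, repeat the construction without that column. The total failure probability is $O(n)(e^{-\kappa\log^2n}+pe^{-\kappa n})=o(1)$. ∎

### S2.6 Round Threshold

*Proof of Theorem 1(i).* With probability tending to one, all $|M_i|\ge3$ and the sets $M_i\cap Q$ are distinct. Proposition S1 and Lemma S1 identify $Z$. If $\alpha<1$, then $Z$ has rank $n$ with probability tending to one by (F1), and $Z^\top Y$ determines $Y$. ∎

*Proof of Theorem 1(ii).* Condition on $M$, $Y$ and the master's randomness. The design has a density on $\mathbb R^M$. Reveal $\gamma$ first. If earlier broadcasts span a space of dimension $r$, symmetry of $\Gamma$ fixes $r$ components of the next report. The transcript is therefore determined by at most

$$
D=p+Tp-\binom T2
$$

adaptively chosen scalar polynomials of $Z$. With probability tending to one, $D<|M|$.

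Suppose all records in a fixed set $I$ are recovered on a set $\mathcal A\subset\mathbb R^M$ of positive volume. On a connected analytic manifold, a polynomial is either constant or has nonzero differential almost everywhere. In the second case, Fubini's theorem in a chart gives a smooth piece of a level set in which $\mathcal A$ still has positive volume. On that piece, the next polynomial is fixed.

By induction, $\mathcal A$ has positive volume in a submanifold of codimension at most $D$ on which the transcript is constant. The output list is constant there as well. That part of $\mathcal A$ lies in finitely many affine subspaces of codimension $\sum_{i\in I}|M_i|$, so $\sum_{i\in I}|M_i|\le D$.

There are finitely many sets $I$, and $\min_i|M_i|\ge(q-o(1))p$ with probability tending to one. Dividing by $qnp$ gives the bound. ∎

### S2.7 Large Local Samples

*Proof of Theorem 2.* All reports are functions of $\Psi(Z)=(Z^\top Z,Z^\top Y)$. For fixed $M,Y$, the image of its differential is the sum of the spaces

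$$
\mathcal T_i=\{(z_i\otimes w+w\otimes z_i,\ Y_iw):w\in\mathbb R^{M_i}\}.
$$

These spaces are IID, so $F(j)=\mathbb E\dim\sum_{i\le j}\mathcal T_i$ is concave in $j$ by submodularity of dimension.

Put $\phi(a)=a-a^2/2$ for $a\le1$ and $\phi(a)=1/2$ otherwise. We first show that

$$
F(j)=\{\phi(a)+o(1)\}p^2\qquad\text{when }j/p\to a>\alpha_c.\tag{S2.5}
$$

The dimension is at most $rp-\binom r2+p$ with $r=\min(j,p)$, which gives the upper bound. For the lower bound, note that $\phi(a)/a<q$, and thin the mask to any density $q'<\phi(a)/a$. Then $a<\alpha_c(q')$, so Proposition S1 with $Q=[p]$ makes the thinned mask rigid with probability tending to one. The generic rank on the original mask is at least the size of the thinned mask. Letting $q'\uparrow\phi(a)/a$ proves (S2.5).

Let $\Delta$ be the increase in dimension caused by $\mathcal T_n$. Concavity and (S2.5), with $a\uparrow\alpha$, give

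$$
\mathbb E\Delta\le\{(1-\alpha)_++o(1)\}p.
$$

Suppose $\alpha<1$. Then $\alpha>2(1-q)$. By (F1), with probability tending to one, $Z$ has rank $n$ and $\mathcal V=\operatorname{span}(z_1,\dots,z_{n-1})$ satisfies $\mathcal V+\mathbb R^{M_n}=\mathbb R^p$. In $(\mathbb R^p/\mathcal V)^{\otimes2}$, the first components of the earlier spaces vanish, while those of $\mathcal T_n$ have dimension $p-n+1$. Hence $\Delta\ge p-n+1$.

For every $\alpha>\alpha_c$, we conclude that $\Delta/p\to(1-\alpha)_+<q$ in probability. With probability tending to one, therefore, $\Delta<|M_n|$, and the kernel of $d\Psi$ contains a matrix with a nonzero entry $(n,l)$.

Condition on $M$, $Y$ and the master's randomness. Outside a null set, $d\Psi$ has locally constant rank. Near a point with such a kernel element, there are coordinates in which $\Psi$ depends only on an initial group of coordinates and $Z_{nl}$ is a further coordinate. Each value of $\Psi$ allows only finitely many successful values of $Z_{nl}$. By Fubini's theorem, recovery of record $n$ has probability zero on this part of the sample space. Its overall probability thus tends to zero, and exchangeability completes the proof. ∎

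### S2.8 Cubic Iteration

*Proof of Theorem 3.* We follow the ratio argument for tensor power iterations of Anandkumar et al. (2014). Put $c_t=Zu_t$. For $l\in J_{t+1}$, the diagonal correction vanishes and $v_{t,l}=Z_l^\top c_t$. These columns are independent of $c_t$.

The update (4.1) is homogeneous, so we may analyze each step with $\|c_t\|_2=1$. Conditionally on $c_t$,

$$
\mathbb Ev_{t,l}^2=q,\qquad \mathbb EZ_{jl}v_{t,l}=qc_{t,j},\qquad
\mathbb EZ_{jl}v_{t,l}^3=3q^2c_{t,j}+3q(1-q)c_{t,j}^3.
$$

These variables have uniformly bounded moments of every fixed order. Rosenthal's and Markov's inequalities give, with probability tending to one and for all $j$ and $t<t_*$,

$$
c_{t+1,j}=3q(1-q)c_{t,j}^3+\xi_{t,j},\qquad|\xi_{t,j}|\le\delta:=n^{-3/2-\epsilon/8}.
$$

Let $i$ maximize $|c_{0,j}|=|Z_{j1}|$, and set $r_t=\max_{j\ne i}|c_{t,j}/c_{t,i}|$. The usual limit for the top spacing of Gaussian order statistics shows that $2(1-r_0)\log n$ converges to a standard exponential variable. Hence $r_0\le1-2a$ with probability tending to one, where $a=1/(2\log^2n)$.

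Since $c_{t,i}^{-2}\le1+nr_t^2$, whenever $r_t\le1-2a$ we have

$$
\begin{aligned}
r_{t+1}&\le r_t^3+C\delta(1+nr_t^2)^{3/2}\le(1+Cn^{-\epsilon/8})r_t^3+C\delta\\
&\le(1-a)r_t^2+C\delta\le\max\{r_t^2,\ n^{-3/2}\}.
\end{aligned}
$$

By induction, both $r_{t_*-1}$ and $r_{t_*}$ are at most $n^{-3/2}$.

Normalize $\|c_{t_*-1}\|_2=1$, so that $|c_{t_*,i}|\to3q(1-q)$. Gaussian tail bounds give, with probability tending to one,

$$
\|u_{t_*}\|_\infty\le C(\log n)^{3/2}/d,\qquad \max_lG_{ll}\le Cn,\qquad \max_{j,l}|Z_{jl}|\le C\sqrt{\log p},
$$

together with $\|z_j\|_2=\sqrt{qp}\,\{1+O(n^{-1/2})\}$ for all $j$. The diagonal correction in $v_{t_*}$ is therefore $O(1/n)$ in each entry. It follows that

$$
v_{t_*}/c_{t_*,i}=z_i+\zeta,\qquad\|\zeta\|_\infty\le C\sqrt{(\log p)/n},\qquad\|\zeta\|_2\le C\sqrt{p/n}.
$$

Rescaling to length $\sqrt{qp}$ multiplies this vector by $1+O(n^{-1/2})$, which proves the bound. ∎
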